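\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\def\bX{\mathbf{X}}
\def\bx{\mathbf{x}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\G{\mathcal{G}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newenvironment{pf}{\noindent\textbf{Proof:} }{\hfill$\square$\medskip}

\begin{document}

\title{\bf Identification in Fully Nonparametric Transformation Models with Several Heteroscedastic Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Compositions of $L$ heteroscedastic transformation models are considered. All components are unknown and smooth, the transformations are increasing diffeomorphisms of the line, and the error density is positive. Every layer is shown to be identified up to location and scale, among all such models with at most $L$ layers, in three situations. For analytic, non-affine inner transformations this holds whenever the $2L$ regression and scale functions vary freely. For the same transformations it holds for almost all regression and scale functions, even with a single regressor. For nowhere analytic inner transformations it suffices that no layer has coefficients which are constant on an open set. The identified models approximate every continuous, strictly increasing conditional distribution function on compact sets of regressor values.
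\end{abstract}

\section{Introduction}

Suppose that a real response $Y$ is transformed and then standardized by a regression function and a scale function of an $\R^d$-valued regressor $\bX$. If the residual still depends on $\bX$, the step can be repeated. After $L$ steps one arrives at the model
\begin{equation}\label{model}
Z_0=Y,\qquad h_k(Z_{k-1})=g_k(\bX)+\sigma_k(\bX)Z_k\quad(k=1,\dots,L),\qquad Z_L=\varepsilon,
\end{equation}
with $\varepsilon$ independent of $\bX$. Does the distribution of $(Y,\bX)$ determine the depth $L$, the functions $h_k,g_k,\sigma_k$ and the error distribution, when none of them has a parametric form?

For $L=1$ this question has a long history. \citet{BC} worked with parametric transformations. Unknown transformations of families of distributions were studied by \citet{Lev} and \citet{Efr}. In homoscedastic regression, identification was obtained by \citet{Hor} for a linear regression function, and by \citet{EHN} and \citet{CKC} for a general one. \citet{Kloa} added an unknown scale function, and \citet{Klob} constructed estimators for that model. In all these regression models the regressors can only shift and stretch the transformed response. Its skewness and tail weight stay fixed.

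Several familiar models remove this restriction by means of a second layer. The $S_U$ distributions of \citet{Joh} and the sinh-arcsinh distributions of \citet{JP}, with all four parameters depending on $\bX$, are of the form (\ref{model}) with $L=2$, $h_1=\mathrm{id}$ and $h_2=\operatorname{arsinh}$. The hazard model of \citet{CJ}, which combines proportional hazards and accelerated failure times, has two layers as well. There $h_2$ is unknown, while $h_1$ and the error distribution are known. Related chains of affine and nonlinear maps are used in deep distributional regression \citep{SHD}. For deep compositions, \citet{Fef} and \citet{VB} identify the weights of neural networks with a given activation function. \citet{HM} allow unknown links in nested additive models for a conditional mean. The algebraic prototype is the theorem of \citet{Rit} on compositions of polynomials. No earlier identification result seems to cover (\ref{model}) with $L\ge2$ and all components unknown.

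Such a result is proven here for every depth. It concerns inner transformations $h_2,\dots,h_L$ which are either all analytic and non-affine or all nowhere analytic, and it requires enough variation of the $g_k$ and $\sigma_k$. Competing models need only be smooth. Two ambiguities are unavoidable. First, a layer with constant coefficients can always be inserted, so only the smallest possible depth can be identified. Second, each $Z_k$ and each $h_k(Z_{k-1})$, $k\ge1$, can be replaced by an increasing affine function of itself. For a fixed regressor value $\bx_0$, this freedom is used up exactly by the location and scale constraints
\begin{equation}\label{constraints}
h_k(0)=0,\quad h_k(1)=1,\quad g_k(\bx_0)=0,\quad\sigma_k(\bx_0)=1\qquad(k=1,\dots,L).
\end{equation}

Section \ref{idea} lists the assumptions, explains the approach and states the result. Section \ref{conclusion} concludes. The Appendix contains auxiliary results on vector fields and differential equations, followed by the proofs.

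\section{The Idea and the Result}\label{idea}

Smooth means infinitely differentiable and analytic means real analytic. A \emph{link} is a smooth bijection of $\R$ with positive derivative. A \emph{model of depth $L$} is defined by the following assumptions.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Equation (\ref{model}) holds with links $h_1,\dots,h_L$ and with $\varepsilon$ independent of $\bX$.
\item\label{A2} $\bX$ takes its values in a connected open set $\mathcal X\subseteq\R^d$ which is contained in its support.
\item\label{A3} The functions $g_k:\mathcal X\to\R$, $\sigma_k:\mathcal X\to(0,\infty)$ and the density $f_\varepsilon:\R\to(0,\infty)$ are smooth.
\end{enumerate}
The coefficient functions are collected in
$$\theta=(g_1,\sigma_1,\dots,g_L,\sigma_L):\mathcal X\to\Theta_L:=(\R\times(0,\infty))^L.$$
One of the following three conditions will be imposed on the true model. None of them is imposed on its competitors.
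\begin{enumerate}[label=(\textbf{B\arabic*})]
\item\label{B1} The links $h_2,\dots,h_L$ are analytic and not affine. The Jacobian of $\theta$ has rank $2L$ on a dense subset of $\mathcal X$.
\item\label{B2} The links $h_2,\dots,h_L$ are analytic and not affine. With the links and $f_\varepsilon$ held fixed, $\theta$ is drawn at random in such a way that $(\theta(\bx_1),\dots,\theta(\bx_n))$ has a Lebesgue density for every $n$ and all distinct $\bx_1,\dots,\bx_n$.
\item\label{B3} None of the links $h_2,\dots,h_L$ is analytic on any open interval. None of the pairs $(g_k,\sigma_k)$ is constant on a nonempty open set.
\end{enumerate}
An affine inner link would merge two layers, so it has to be excluded. Condition \ref{B1} needs $d\ge2L$, whereas \ref{B2} and \ref{B3} allow $d=1$. For example, the sampling requirement of \ref{B2} is met if arbitrary smooth functions $g_k$ and $\log\sigma_k$ are perturbed by independent Gaussian processes with covariance $c\exp(-\|\bx-\bx'\|^2)$, however small $c>0$ is.

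\subsection{The Layers as Spaces of Vector Fields}

Treat the coefficients for the moment as a free parameter $\vartheta=(a_1,\dots,a_L)\in\Theta_L$ with $a_k=(g_k,\sigma_k)$, and define functions of $(\vartheta,y)$ by
$$z_0=y,\qquad w_k=h_k(z_{k-1}),\qquad z_k=\frac{w_k-g_k}{\sigma_k}.$$
Inserting $\vartheta=\theta(\bx)$ turns them into functions of $(\bx,y)$, and $F_{Y|\bX}(y|\bx)=F_\varepsilon(z_L)$. Let a second model, marked by tildes, have depth $M$. It yields the same distribution of $(Y,\bX)$ if and only if
\begin{equation}\label{same}
z_L=\tilde h_{M+1}(\tilde z_M)
\end{equation}
on $\mathcal X\times\R$, where $\tilde h_{M+1}=F_\varepsilon^{-1}\circ F_{\tilde\varepsilon}$. The aim is to show that $M\le L$ then implies $M=L$ and
\begin{equation}\label{equiv}
\tilde w_k=\alpha_kw_k+\beta_k,\qquad\tilde z_k=\gamma_kz_k+\delta_k\qquad(k=1,\dots,L)
\end{equation}
with constants $\alpha_k,\gamma_k>0$ and $\beta_k,\delta_k\in\R$.

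As in \citet{Hor}, \citet{CKC} and \citet{Kloa}, the error density is removed by dividing partial derivatives. Let a prime denote the derivative in $y$ and a dot the derivative in a direction $\dot\vartheta$. The chain rule gives
\begin{equation}\label{quotient}
\frac{\dot z_k}{z_k'}=\xi_1+\dots+\xi_k,\qquad\xi_j:=-\frac{\dot g_j+\dot\sigma_jz_j}{w_j'}.
\end{equation}
For a function $w$ with $w'>0$ put
$$\G(w)=\Big\{\frac{c_0+c_1w}{w'}:c_0,c_1\in\R\Big\},\qquad\G_k=\G(w_k)=\G(z_k),\qquad T_k=\G_1+\dots+\G_k.$$
The space $\G_k$ depends on $a_1,\dots,a_{k-1}$ only. The linear map $\Lambda_\vartheta:\dot\vartheta\mapsto\dot z_L/z_L'$ sends the $a_k$-directions bijectively onto $\G_k$. Hence the observable quotients $\partial_{x_i}F_{Y|\bX}/\partial_yF_{Y|\bX}$, $i=1,\dots,d$, lie in $T_L$, and they span it wherever the Jacobian of $\theta$ has rank $2L$. For $L=1$ this yields the differential equation solved by \citet{Kloa}. For $L\ge2$ only the sum of the layers is seen, and it has to be taken apart.

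To this end, the elements of these spaces are regarded as vector fields with the bracket $[\xi,\eta]=\xi\eta'-\xi'\eta$. \emph{In the coordinate} $u=u(y)$, the field $\xi$ is represented by $(\xi u')\circ u^{-1}$. Such a change preserves brackets and turns $\G(w\circ u)$ into $\G(w)$. In particular, $\G_k$ consists of the affine functions in the coordinate $w_k$. From $\dot w_k=(\xi_1+\dots+\xi_{k-1})w_k'$ one obtains
\begin{equation}\label{move}
\dot\eta=[\xi_1+\dots+\xi_{k-1},\eta]\qquad\text{for }\eta=\frac{c_0+c_1w_k}{w_k'}\text{ with fixed }c_0,c_1.
\end{equation}

\subsection{Uniqueness of the Layers}

When $\vartheta$ varies freely, the layers can be told apart by the way they move. The first one does not move at all. The second one moves with two parameters only, through affine changes of $w_1$. The main step shows that a field with a component in a deeper layer cannot behave like this. A rescaling argument reduces the claim to a linear differential equation with polynomial coefficients. This equation forces a link to be rational, and rational links are handled through their complex critical points. The first layer can then be removed and the argument repeated.

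With a single regressor, only a curve in $\Theta_L$ is available. In this case the two sides of (\ref{same}) are split into closed chains of layers, and the links in such a chain are shown to solve a fixed analytic differential equation. Under \ref{B3}, this forces the two models to match layer by layer. Under \ref{B2}, it confines the competing links to countably many finite-dimensional families, and against these a random curve is as informative as an open set.

\begin{theo}\label{main}
Let a model of depth $L$ fulfil \ref{A1}--\ref{A3} and one of \ref{B1}, \ref{B2}, \ref{B3}. Then every model of depth $M\le L$ which fulfils \ref{A1}--\ref{A3} and yields the same distribution of $(Y,\bX)$ satisfies $M=L$ and (\ref{equiv}). Under \ref{B2} this holds with probability one, simultaneously for all competing models.

In particular, once both models are normalized by (\ref{constraints}), they have the same $h_k,g_k,\sigma_k$, $k=1,\dots,L$, and the same error distribution.
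\end{theo}
The proof is given in Appendix \ref{proofmain}. If two models of arbitrary depths each fulfil \ref{B1} or \ref{B3}, the theorem applies to the deeper one. Within this class, the depth is therefore identified without any prior bound.

\citet{Kloa} asked which distributions admit a representation with one layer. If the depth is left free, the identified models impose no restriction that survives approximation.
\begin{prop}\label{dense}
Let $F(y|\bx)$ be a conditional distribution function which is continuous on $\R\times\mathcal X$ and strictly increasing in $y$. For every compact $K\subseteq\mathcal X$ and every $\delta>0$, there is a model fulfilling \ref{A1}--\ref{A3} and \ref{B3} whose conditional distribution function differs from $F$ by less than $\delta$ on $\R\times K$.
\end{prop}
The proof is given in Appendix \ref{proofdense}. The section ends with an explicit formula and a counterexample.

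\begin{rem}
Under \ref{B1}, the intersection of the observable spaces $T_L$ over all $\bx$ of full rank equals $\G_1$. This follows by applying Lemma \ref{direct}, in the coordinate $w_1$, to the intersection. An element $\lambda\in\G_1$ without zeros is a multiple of $1/h_1'$. Under (\ref{constraints}), therefore,
$$h_1(y)=\int_0^y\frac{du}{\lambda(u)}\bigg/\int_0^1\frac{du}{\lambda(u)},$$
whatever the depth is.
\end{rem}

\begin{rem}\label{counter}
The theorem is false for general smooth, non-affine inner links. Let $L=3$, let $h_2,h_3$ equal the identity outside $[0,1]$, and let $g_2>1$. Write $A_k(s)=(s-g_k)/\sigma_k$. The maps $h_2$ and $A_2^{-1}\circ h_3\circ A_2$ move disjoint intervals, so they commute. Consequently,
$$A_3\circ h_3\circ A_2\circ h_2\circ A_1=(A_3\circ A_2)\circ h_2\circ A_2^{-1}\circ h_3\circ(A_2\circ A_1).$$
The two representations violate (\ref{equiv}) as soon as $A_2$ depends on $\bx$, even if $\theta$ has full rank.
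\end{rem}

\section{Conclusion and Outlook}\label{conclusion}

Under each of \ref{B1}--\ref{B3}, identification extends from one heteroscedastic transformation to any number of them. The regressors may thus change the whole shape of the transformed response, and the contribution of each layer remains well defined. When the coefficients vary freely, there is no exceptional error distribution and no exceptional analytic link apart from the affine ones.

Some questions remain open. Remark \ref{counter} shows that a complete result for smooth links has to account for layers that commute. For a single regressor and analytic links, the exceptional coefficient functions are only shown to form a null set. More smoothness is assumed than \citet{Kloa} needs for $L=1$. Finally, nothing is proven here about estimation, and the attainable rates for the inner layers would be of interest.

\appendix

\section{Vector Fields and Differential Equations}

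The first lemma contains the argument by which \citet{Kloa} identifies his coefficient $B$.

\begin{lemma}\label{complete}
Let $h$ be a link.
\begin{enumerate}[label=\alph*)]
\item No $\eta\in\G(h)$ satisfies $|\eta(s)|\ge cs^2$ on a half-line with $c>0$.
\item If $h$ is not affine, $\G(h)$ contains no nonzero polynomial.
\end{enumerate}
\end{lemma}
\begin{pf}
Let $\eta=(c_0+c_1h)/h'\ne0$. Since $h$ is onto, $\int ds/\eta=\int dh/(c_0+c_1h)$ diverges at both ends of the line. This gives a), and it shows that a polynomial $\eta$ is affine. If $\eta$ is constant, it has no zero, so $c_1=0$ and $h'$ is constant. If $\eta(s)=b(s-s_0)$, integration gives $|h(s)-h(s_0)|=C_\pm|s-s_0|^{c_1/b}$ on the two sides of $s_0$. Now $0<h'(s_0)<\infty$ forces $c_1=b$ and $C_+=C_-$, so $h$ is affine.
\end{pf}

\begin{lemma}\label{rational}
Let $h$ be an analytic, non-affine link and let $\G_\C$ be the complex span of $\G(h)$. Suppose there are $0\ne\eta\in\G_\C$ and a two-dimensional complex space $P$ of polynomials of degree at most three such that $[p,\eta]\in\G_\C+\C[s]$ for all $p\in P$. Then $h$ is a rational function.
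\end{lemma}
\begin{pf}
Since $h$ is a quotient of two elements of $\G_\C$, it suffices to show that all elements are rational. Taking real parts in Lemma \ref{complete} shows that $\G_\C$ contains no nonzero polynomial, and that none of its elements satisfies
\begin{equation}\label{growth}
\eta(s)\sim c\,s^n(\log|s|)^j\qquad\text{with }c\in\C\setminus\{0\},\ n\ge2,\ j\ge0
\end{equation}
at $+\infty$ or at $-\infty$. Write $[p,\eta]=\zeta(p)+q(p)$ with $\zeta(p)\in\G_\C$ and $q(p)\in\C[s]$. Both parts are linear in $p$.

\emph{Case 1: $\zeta(P)\not\subseteq\C\eta$.} Then
\begin{equation}\label{module}
\G_\C\subseteq\C[s]\eta+\C[s]\eta'+\C[s].
\end{equation}
As $\G_\C/\C\eta$ has dimension one, some monic $p\in P$ satisfies
\begin{equation}\label{ode}
p\eta'=(p'+\mu)\eta+q
\end{equation}
with $\mu\in\C$ and $q\in\C[s]$.

If $p=1$, then (\ref{ode}) and (\ref{module}) give $1/h'=q_1e^{\mu s}+q_2$ with polynomials $q_1,q_2$. This function is real and not a polynomial, so $q_1\ne0$ and $\mu\in\R\setminus\{0\}$. It grows exponentially in one direction, which contradicts Lemma \ref{complete} a).

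If $p=s-c$, then $\eta$ continues holomorphically to the upper or the lower half-plane, whichever avoids $c$. By (\ref{module}), so does every element of $\G(h)$. These real functions are entire by reflection, and hence so is $\eta$. Comparing Taylor coefficients at $c$ in (\ref{ode}) gives $(n-1-\mu)\eta_n=0$ for large $n$. Thus $\eta$ is a polynomial, a contradiction.

Hence $\deg p\in\{2,3\}$. The solution $H(s)=p(s)\exp(\mu\int_\infty^sdt/p(t))$ of the homogeneous equation is meromorphic at $\infty$, with a pole of order $\deg p$. Variation of constants gives
$$\eta(s)=H_0(s)+(C_\pm+C\log|s|)H(s)\qquad\text{near }\pm\infty,$$
where $H_0$ is meromorphic at $\infty$. Since (\ref{growth}) is excluded, $C=0$ and both $H_0+C_\pm H$ are $O(|s|)$. This implies $C_+=C_-$. Therefore $\eta$ is single-valued and meromorphic near the circle $\R\cup\{\infty\}$.

One of the two open half-planes contains at most one zero of $p$, counted with multiplicity. By (\ref{ode}), $\eta$ continues along all paths in this half-plane which avoid the zero. A loop around the zero can be deformed to the boundary circle, so the continuation is single-valued. A simple zero is a regular singular point of (\ref{ode}), so $\eta$ has at most a pole there. By (\ref{module}), every element of $\G(h)$ is meromorphic on this closed half of the Riemann sphere. By reflection it is rational.

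\emph{Case 2: $\zeta(P)\subseteq\C\eta$.} There is a basis $p_1,p_2$ of $P$ with
$$p_1\eta'-p_1'\eta=q_1,\qquad p_2\eta'-(p_2'+\mu)\eta=q_2.$$
If the determinant of this linear system is not identically zero, $\eta$ is rational. Otherwise $(p_2/p_1)'=-\mu/p_1$, and $\mu\ne0$ by linear independence. So $p_1$ has no simple zero. It is not constant, because $\eta$ is not a polynomial. Thus $p_1$ is a multiple of $(s-c)^2$ or $(s-c)^3$. From $(\eta/p_1)'=q_1/p_1^2$ it follows that, near $+\infty$, $\eta$ is a rational function plus $Cp_1\log(s-c)$. Since (\ref{growth}) is excluded, $C=0$. Again $\eta$ is rational.

If $\eta$ and $\bar\eta$ are linearly independent, the proof is complete. Otherwise $\eta$ may be taken real. It is not a polynomial, so it has a pair of conjugate non-real poles. At a pole of order $m$, let $p_1$ vanish to order $j\ge0$. Then $q_1=[p_1,\eta]$ has order exactly $j-m-1$, so $j\ge2$. The two poles give $\deg p_1\ge4$, a contradiction.
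\end{pf}

For a space $V$ of functions and $a=(g,\sigma)\in\Theta_1$, put $V_a=\{s\mapsto v(g+\sigma s):v\in V\}$.

\begin{lemma}\label{zoom}
Let $h$ be an analytic, non-affine link. Let $U,V$ be finite-dimensional spaces of analytic functions on $\R$ with $\dim U=4$.
\begin{enumerate}[label=\alph*)]
\item $\G(h)\cap V_a=\{0\}$ for all $a$ in a dense subset of $\Theta_1$.
\item Suppose that for each $a$ in a nonempty open set there is $0\ne\eta\in\G(h)$ such that $[\xi,\eta]\in\G(h)+V_a$ for all $\xi$ in a two-dimensional subspace of $U_a$. Then $h$ is rational.
\end{enumerate}
\end{lemma}
\begin{pf}
Fix $g$ and choose a basis of $V$ with $v_j(g+t)=t^{n_j}(1+O(t))$ and distinct $n_j$. For $\sigma>0$, the functions $v_{j,\sigma}(s)=\sigma^{-n_j}v_j(g+\sigma s)$ form a basis of $V_a$. Their Taylor coefficients at $s=0$ are polynomials in $\sigma$, and $v_{j,0}(s)=s^{n_j}$.

a) By Lemma \ref{complete} b), the $v_{j,0}$ and a basis of $\G(h)$ are together linearly independent. Hence some maximal minor of the corresponding matrix of Taylor coefficients is a nonzero polynomial in $\sigma$. For each $g$, the assertion thus holds for all but finitely many $\sigma$.

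b) Choose $g$ such that the hypothesis holds for an interval of values $\sigma$ and the Wronskian of $U$ does not vanish at $g$. The analogous basis of $U_a$ then reduces to $1,s,s^2,s^3$ at $\sigma=0$. For $\eta=(c_0+c_1h)/h'$ consider the linear map
$$U_a\times\G(h)\times V_a\ni(\xi,\zeta,v)\longmapsto[\xi,\eta]-\zeta-v.$$
Its kernel has dimension at least two if and only if all minors of a certain size in its matrix of Taylor coefficients vanish. These minors are polynomials in $(c_0,c_1,\sigma)$, homogeneous in $(c_0,c_1)$. They define an algebraic subset of $\mathbb P^1(\C)\times\C$. By the main theorem of elimination theory, the projection of such a set to $\C$ is algebraic. Here it contains an interval, so it contains $\sigma=0$.

Hence there are $0\ne\eta\in\G_\C$ and a two-dimensional complex space of triples $(p,\zeta,q)$ with $[p,\eta]=\zeta+q$, where $\zeta\in\G_\C$, $p$ and $q$ are polynomials, and $\deg p\le3$. By Lemma \ref{complete} b), a triple is determined by $p$. Lemma \ref{rational} applies.
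\end{pf}

An \emph{analytic family} is an analytic function $H(\tau,s)$ on an open subset of some $\R^N\times\R$ with $\partial_sH>0$. It covers the germs of the functions $H(\tau,\cdot)$. A set of germs is called \emph{small} if countably many analytic families cover it. By the implicit function theorem, the finite compositions of the elements of a small set and their inverses form a small set again.

The \emph{slope} of a smooth function $u(x,y)$ of two real variables with $\partial_yu>0$ is $\partial_xu/\partial_yu$. Two functions with identical slopes are locally smooth increasing functions of each other. The next lemma adapts Abel's method of elimination by differentiation; see \citet{PP}.

\begin{lemma}\label{cycle}
There is a small set $\mathcal S$ with the following property. Let $n\ge2$. Near a point $(x_0,y_0)\in\R^2$, let smooth functions satisfy
$$u_{i+1}=b_i(x)\chi_i(u_i)+c_i(x)\quad(i=1,\dots,n),\qquad u_{n+1}=u_1,$$
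with $b_i,\chi_i',\partial_yu_i>0$. If the slopes of $u_1,\dots,u_n$ are pairwise different at $(x_0,y_0)$, then the germ of each $\chi_i$ at $u_i(x_0,y_0)$ belongs to $\mathcal S$. In particular, it is analytic.
\end{lemma}
\begin{pf}
Use $(x,u_1)$ as coordinates, so that $u_1=y$. The slopes $\lambda_i$ remain pairwise different. Differentiating around the cycle gives
$$\sum_{i=1}^n\log\chi_i'(u_i)=-\sum_{i=1}^n\log b_i(x).$$
Put $q_{im}(y)=\chi_i^{(m)}(u_i(x_0,y))$. Let $\mathbf q$ collect the $q_{im}$ with $m\le n$, and let $\mathbf b$ collect the derivatives of the $b_i,c_i$ at $x_0$ of orders $0,\dots,n$. By induction on $i$, the partial derivatives of $u_i$ of orders $0,\dots,n$ at $(x_0,y)$ are polynomials in $(y,\mathbf q,\mathbf b)$. Applying $\partial_x^r\partial_y^{n-r}$ to the last display therefore yields
$$\sum_{i=1}^n\lambda_i^r\,(\partial_yu_i)^n\,\frac{q_{i,n+1}}{q_{i1}}=R_r(y,\mathbf q,\mathbf b),\qquad r=0,\dots,n-1,$$
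where $R_r$ is rational, with a product of powers of the $q_{i1}$ as denominator. The Vandermonde matrix $(\lambda_i^r)$ is invertible, so this system can be solved for the $q_{i,n+1}$.

Since $q_{im}'=q_{i,m+1}\partial_yu_i$, the vector $\mathbf q$ solves a differential equation whose right side is a rational function of $(y,\mathbf q,\mathbf b)$. This function depends on $n$ only, and its denominator does not vanish at the initial point. The solution is unique and is jointly analytic in $y$, $\mathbf b$ and the initial data. Collect the latter two in $\tau$. The graph of $\chi_i$ is the curve $y\mapsto(u_i(x_0,y),q_{i0}(y))$. Inverting its first coordinate locally gives countably many analytic families for each $n$.
\end{pf}

\section{Proof of Theorem \ref{main}}\label{proofmain}

Replacing $Y$ by $h_1(Y)$, one may assume $h_1=\mathrm{id}$. The following \emph{patching argument} will be used. Let $u,\tilde u$ be smooth on a connected open set, with $\partial_yu>0$. Suppose every nonempty open subset contains another one on which $\tilde u=\alpha u+\beta$ for some constants. Then this relation holds globally. Indeed, the gradient of $\partial_y\tilde u/\partial_yu$ vanishes on a dense set, so this quotient is a constant $\alpha$. The same reasoning applies to $\tilde u-\alpha u$.

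\subsection{Freely Varying Coefficients}

In this subsection $h_1,\dots,h_L$ are analytic links, and $h_2,\dots,h_L$ are not affine.

\begin{lemma}\label{direct}
Let $V$ be a finite-dimensional space of analytic functions on $\R$. The sum $V+\G_2+\dots+\G_L$ is direct for all $\vartheta$ in an open set whose complement is a Lebesgue null set.
\end{lemma}
\begin{pf}
Choose $a_1,a_2,\dots$ successively. Given $a_1,\dots,a_{k-2}$, let $W$ be the space $V+\G_2+\dots+\G_{k-1}$ in the coordinate $w_{k-1}$. In the coordinate $z_{k-1}$ it becomes $W_{a_{k-1}}$, while $\G_k$ becomes $\G(h_k)$. By Lemma \ref{zoom} a), they intersect trivially for some $a_{k-1}$. So the sum is direct for one $\vartheta$. This is witnessed by a nonzero determinant of values of basis functions, and the determinant is analytic in $\vartheta$.
\end{pf}

Let $\Theta^\circ$ be the set obtained for $V=\G_1$. On it, $\Lambda_\vartheta$ is injective.

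\begin{prop}\label{free}
Let $M\le L$, and let $\tilde h_1,\dots,\tilde h_{M+1}$ be smooth functions with positive derivatives on open intervals. Let $O\subseteq\Theta_L$ be open and connected, let $J$ be an open interval, both nonempty, and let $\psi:O\to\Theta_M$ be smooth with
\begin{equation}\label{samefree}
z_L(\vartheta,y)=\tilde h_{M+1}\big(\tilde z_M(\psi(\vartheta),y)\big)\qquad\text{on }O\times J.
\end{equation}
Then $M=L$, and (\ref{equiv}) holds on $O\times J$, with the left sides evaluated at $\psi(\vartheta)$.
\end{prop}
\begin{pf}
The proof is by induction on $L$. By the patching argument, $O$ and $J$ may be shrunk at will. Let $O$ be a box in $\Theta^\circ$. Differentiating (\ref{samefree}) gives
\begin{equation}\label{chain}
\Lambda_\vartheta=\tilde\Lambda_{\psi(\vartheta)}\circ D\psi(\vartheta)
\end{equation}
for the restrictions to $J$. The left side has rank $2L$. Hence $M=L$, $D\psi$ is invertible, and
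$$T_L=\G_1\oplus\dots\oplus\G_L=\tilde\G_1\oplus\dots\oplus\tilde\G_L.$$
In particular, the elements of $\tilde\G_j$ have unique analytic extensions to $\R$, with which they are identified. By Cramer's rule, the coefficients of the natural basis of $\tilde\G_j$ with respect to the natural bases of the $\G_k$ are smooth in $\vartheta$, and conversely.

\medskip\noindent\emph{Step 1: $\tilde\G_1=\G_1$.} The space $V=\G_1+\tilde\G_1$ does not depend on $\vartheta$ and lies in $T_L$ for all $\vartheta\in O$. Lemma \ref{direct} gives $\dim V+2(L-1)\le2L$, which proves the claim. The brackets of elements of $\G(w)$ are the multiples of $1/w'$. It follows that $\tilde w_1=\alpha_1w_1+\beta_1$. Consequently,
\begin{equation}\label{first}
\tilde z_1=\gamma(\vartheta)z_1+\delta(\vartheta)
\end{equation}
with smooth real functions $\gamma>0$ and $\delta$. If $L=1$, continue with Step 4.

\medskip\noindent\emph{Step 2: $\tilde\G_2\subseteq T_2$.} Let $k$ be the smallest index with $\tilde\G_2\subseteq T_k$ throughout $O$, and suppose $k\ge3$. After shrinking $O$, one of the two fields $\eta=1/\tilde w_2'$ and $\eta=\tilde w_2/\tilde w_2'$ has a decomposition $\eta=\eta_1+\dots+\eta_k$ with $\eta_l\in\G_l$ and $\eta_k\ne0$ for all $\vartheta\in O$.

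The field $\eta$ depends on $\vartheta$ only through $\tilde a_1$. So $\dot\eta=0$ for all directions in a subspace of codimension two. For these directions, (\ref{move}) gives $\sum_{j<l\le k}[\xi_j,\eta_l]\in T_k$. Let $V$ be spanned by $T_{k-1}$ and the brackets of its elements. It follows that
\begin{equation}\label{key}
[\xi,\eta_k]\in\G_k+V\quad\text{for all $\xi$ in a subspace of $T_{k-1}$ of codimension at most two.}
\end{equation}
From now on only $a=a_{k-1}=(g,\sigma)$ varies. The coordinate $t=w_{k-1}$ and the spaces $T_{k-1}$ and $V$ then stay fixed. Since $\dim T_{k-1}\ge4$, Lemma \ref{zoom} b) applies to (\ref{key}), written in the coordinate $(t-g)/\sigma$. Hence $h_k$ is rational.

The rest of this step uses the coordinate $t$. Let $\mathcal C$ be the finite set of complex zeros of $h_k'$. None of them is real. The elements of $\G_k$ are rational, and their finite poles are among the points $g+\sigma c$, $c\in\mathcal C$. If $h_k'$ vanishes to order $m$ at $c$, each element has either a pole of order exactly $m$ or a zero at $g+\sigma c$. By Lemma \ref{complete} b), $\eta_k$ has a pole at one of these points. Call it $b$ and call its order $m$. Two cases are distinguished.

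\emph{Case 1: Some $\xi^*\in T_{k-1}$ is not rational.} The space $T_{k-1}$ contains $1$ and $t$, so $V$ contains $\xi'=[1,\xi]$ for all $\xi\in T_{k-1}$. On the span of $V$ over the field $\R(t)$, choose $\R(t)$-linear maps $\pi_0,\pi_1$ into $\R(t)$ with
$$\pi_0(1)=1,\qquad\pi_1(1)=0,\qquad\pi_1(\xi^*)=1.$$
The functions in $\pi_0(V)$ and $\pi_1(V)$ have finitely many poles altogether. Choose $a$ such that no point $g+\sigma c$, $c\in\mathcal C$, is among them. For $\xi$ as in (\ref{key}), write $\xi\eta_k'-\xi'\eta_k=\zeta+v$ with $\zeta\in\G_k$ and $v\in V$. Then
$$\pi_i(\xi)\eta_k'=\pi_i(\xi')\eta_k+\pi_i(1)\zeta+\pi_i(v),\qquad i=0,1.$$
At $b$, the right side has a pole of order at most $m$, while $\eta_k'$ has one of order $m+1$. So $\xi$ lies in the kernel of the real linear map $\xi\mapsto(\pi_0(\xi)(b),\pi_1(\xi)(b))\in\C^2$. This map sends $1,t,\xi^*$ to $(1,0)$, $(b,0)$ and a vector with second entry $1$. As $b\notin\R$, its rank on $T_{k-1}$ is at least three. This contradicts (\ref{key}).

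\emph{Case 2: All elements of $T_{k-1}$ are rational.} Then $w_1=R(t)$ is rational, being a quotient of two elements of $\G_1$. It is a bijection of $\R$, and it is not affine because $\G_1\ne\G_{k-1}$. Hence $\deg R\ge2$ and $R(\infty)=\infty$. By Step 1, $\tilde z_1=\gamma_aR(t)+\delta_a$ with real $\gamma_a>0$ and $\delta_a$. In the coordinate $\tilde z_1$, the field $\eta$ is the function $\eta^*=1/\tilde h_2'$ or $\eta^*=\tilde h_2/\tilde h_2'$, which does not depend on $a$. Therefore
\begin{equation}\label{algebraic}
\eta^*(\gamma_aR(t)+\delta_a)=\gamma_aR'(t)\eta(t)=:N_a(t)
\end{equation}
on an interval, and $N_a$ is rational. After shrinking $O$, the ranges of the argument of $\eta^*$ contain a common interval. On it, $\eta^*$ is an algebraic function. For every $a$, its branches are obtained by composing $N_a$ with the local inverses of $\gamma_aR+\delta_a$.

Let $D$ be the finite set of complex poles of $R$ and of the elements of $T_{k-1}$. It contains the zeros of $R'$, since $1/R'\in\G_1$. Restrict $a$ to the open dense set on which the values $R(g+\sigma c)$, $c\in\mathcal C$, are finite, pairwise different and outside $R(D)$. This set is dense because an identity $R(g+\sigma c)=R(g+\sigma c')$ with $c\ne c'$ would extend to complex $g,\sigma$ and make $R$ constant.

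Then $N_a$ has a pole at $b$. Since $R(b)$ is a regular value, there is $b'\ne b$ with $R(b')=R(b)$. By the choice of $a$, $N_a(b')$ is finite. In view of (\ref{algebraic}), $\eta^*$ is not rational. It therefore has a finite branch point $e$, and $e=\gamma_av+\delta_a$ for some critical value $v\in R(D)\cap\C$. Moreover, $e'=\gamma_aR(b)+\delta_a$ is one of the finitely many points at which a branch of $\eta^*$ is infinite. Subtraction gives
$$R(b)\in v+\R(e'-e).$$
Thus $R(b)$ lies on one of finitely many real lines in $\C$ which do not depend on $a$. But each map $a\mapsto R(g+\sigma c)$, $c\in\mathcal C$, is open, because $c\notin\R$. So $a$ can be chosen such that all these values avoid the lines. This contradiction completes Step 2.

\medskip\noindent\emph{Step 3: $\tilde\G_2=\G_2$.} Steps 1 and 2 give $\tilde\G_1+\tilde\G_2=T_2$. By (\ref{chain}), $\tilde a_3,\dots,\tilde a_L$ do not depend on $(a_1,a_2)$. Fix $a_3,\dots,a_L$. Then (\ref{samefree}) shows that $\tilde z_2$ is a fixed function of $z_2$. In the coordinate $z_2$, neither $\G_2$ nor $\tilde\G_2$ depends on $(a_1,a_2)$. Let $V$ be their sum in this coordinate.

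In the coordinate $w_2$, this sum becomes $V_a$ with $a=(-g_2/\sigma_2,1/\sigma_2)$, and $\G_1$ becomes $\G(h_2^{-1})$. By Lemma \ref{zoom} a), $\G_1\cap(\G_2+\tilde\G_2)=\{0\}$ for some admissible $a_2$. Together with Step 2, this gives $\tilde\G_2=\G_2$ for that value, and hence for all $(a_1,a_2)$.

\medskip\noindent\emph{Step 4: Removing the first layer.} For a direction $\dot\vartheta$, let $\xi_1,\tilde\xi_1\in\G_1$ be the first summands in (\ref{quotient}) for the two models. If $L=1$, they agree by (\ref{chain}). If $L\ge2$, apply (\ref{move}) to $\G_2=\tilde\G_2$ in both models. This shows that $\zeta=\xi_1-\tilde\xi_1$ satisfies $[\zeta,\G_2]\subseteq\G_2$. In the coordinate $t=w_2$, both $\zeta'$ and $\zeta-t\zeta'$ are therefore affine, so $\zeta$ is affine. Hence $\zeta\in\G_1\cap\G_2=\{0\}$.

By (\ref{first}), $\tilde\xi_1-\xi_1=(\dot\gamma z_1+\dot\delta)/(\gamma z_1')$. So $\gamma$ and $\delta$ are constant, which settles $L=1$. For $L\ge2$, Step 1 and (\ref{chain}) show that $\tilde a_2,\dots,\tilde a_L$ do not depend on $a_1$. With $z_1$ in place of $y$, equation (\ref{samefree}) is now an identity of the same kind with $L-1$ layers and first links $h_2$ and $\tilde h_2(\gamma\,\cdot+\delta)$. The induction hypothesis completes the proof.
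\end{pf}

\begin{lemma}\label{local}
Let $\tilde h_1,\dots,\tilde h_{M+1}$, $O$, $J$ and $\psi$ be as in Proposition \ref{free}. Let $\theta,\tilde\theta$ be smooth coefficient functions for which (\ref{same}) holds for $y\in J$ and $\bx$ near $\bx^*$. If $\theta(\bx^*)\in O\cap\Theta^\circ$ and $\psi(\theta(\bx^*))=\tilde\theta(\bx^*)$, then $M=L$ and (\ref{equiv}) holds for $y\in J$ and $\bx$ near $\bx^*$.
\end{lemma}
\begin{pf}
By (\ref{chain}), $M=L$ and $\tilde\Lambda$ is injective at $\tilde\theta(\bx^*)$. Evaluation at $2L$ suitable points of $J$ and the inverse function theorem show that $\tilde\vartheta\mapsto\tilde z_L(\tilde\vartheta,\cdot)$ is injective near this point. Hence $\tilde\theta(\bx)=\psi(\theta(\bx))$ near $\bx^*$, and Proposition \ref{free} applies.
\end{pf}

\subsection{The Proof under \ref{B1}}

Every nonempty open subset of $\mathcal X$ contains a point $\bx^*$ at which $\theta$ is a submersion and $\theta(\bx^*)\in\Theta^\circ$. Let $\rho$ be a smooth local right inverse of $\theta$ through $\bx^*$. Lemma \ref{local} applies with $\psi=\tilde\theta\circ\rho$ and $J=\R$. The patching argument gives the assertion.\hfill$\square$

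\subsection{Splitting Two Representations into Cycles}\label{split}

Restrict $\bx$ to a line segment with parameter $x$, and take any open rectangle in the $(x,y)$-plane. Let $\lambda_0,\dots,\lambda_L$ and $\tilde\lambda_0,\dots,\tilde\lambda_M$ be the slopes of the $z_k$ and the $\tilde z_j$. Then $\lambda_0=\tilde\lambda_0$ and, by (\ref{same}), $\lambda_L=\tilde\lambda_M$. Shrink the rectangle until any two slopes are either identical or nowhere equal, and work near one of its points $(x_0,y_0)$.

Regard the distinct slopes as the vertices of a graph. Layer $k$ of the true model is an edge from $\lambda_{k-1}$ to $\lambda_k$. Its two ends carry the functions $w_k$ and $z_k$, which are affine functions of each other with coefficients depending on $x$. The competitor contributes edges in the same way. Any two functions at the same vertex are related by a map which does not depend on $x$. Thus Lemma \ref{cycle} applies to every cycle with at least two edges and no repeated vertex. At each vertex of the cycle, the map between the two functions used by the cycle belongs to $\mathcal S$.

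If $\tilde\lambda_i=\tilde\lambda_j$ for some $i<j$, then $\tilde z_j=\kappa(\tilde z_i)$ locally. In this case delete the layers $i+1,\dots,j$ and replace $\tilde h_{j+1}$ by $\tilde h_{j+1}\circ\kappa$. Repeating this gives a local solution of (\ref{same}), the \emph{reduced competitor}, whose slopes are pairwise different. It will turn out to have $L$ layers, so that nothing was deleted.

Suppose now that $\lambda_0,\dots,\lambda_L$ are pairwise different. Cut the path of the reduced competitor wherever it meets the true path. Each \emph{piece} joins two different true vertices $\lambda_k$ and $\lambda_l$. Together with the part of the true path between them, it forms a cycle to which Lemma \ref{cycle} applies.

\subsection{The Proof under \ref{B3}}

The pairs of a point and a direction for which no $(g_k,\sigma_k)$ has directional derivative zero form an open dense set. Apply Section \ref{split} to a short segment given by such a pair. By (\ref{quotient}), $\lambda_k-\lambda_{k-1}=\xi_k$ is not identically zero, so neighbouring true slopes differ.

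By Lemma \ref{cycle} and \ref{B3}, no cycle without repeated vertices contains two consecutive true edges. Hence all true slopes differ, because a closest pair of equal ones would produce such a cycle. For the same reason, each piece joins neighbouring true vertices. At least $L$ pieces are therefore needed to get from $\lambda_0$ to $\lambda_L$. Since $M\le L$, it follows that $M=L$ and $\tilde\lambda_k=\lambda_k$ for all $k$.

By density and continuity, these equalities hold at all points and for all directions. As $\mathcal X$ is connected, $\tilde z_k=\kappa_k(z_k)$ and $\tilde w_k=\kappa_k^*(w_k)$ on $\mathcal X\times\R$ with links $\kappa_k,\kappa_k^*$. For a suitable point and direction, $\xi_k=\tilde\xi_k$ is nonzero. In the coordinate $w_k$, it is an affine function belonging to $\G(\kappa_k^*)$. By Lemma \ref{complete} b), $\kappa_k^*$ is affine. Then $\kappa_k$ is affine as well, and (\ref{equiv}) follows.\hfill$\square$

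\subsection{The Proof under \ref{B2}}

Deriving generic identification from a finite-dimensional space of solutions is an idea familiar from \citet{Hoy}. The following standard fact is used; see \citet{BM}. The zero set of an analytic function on an open subset of a Euclidean space is a countable union of analytic submanifolds, and these can be chosen such that finitely many given analytic maps have constant rank on each of them.

\medskip\noindent\emph{Step 1: The null set.} Let $\mathcal S^*$ be the small set generated, under composition and inversion, by $\mathcal S$ and the germs of $h_1,\dots,h_L$. Fix countably many analytic families covering it. For any $M\le L$ and any $M+1$ of these families, collect their parameters in $\tau\in\R^N$. Let $G(\tau,\tilde\vartheta,y)$ be the right side of (\ref{same}), with the families in place of $\tilde h_1,\dots,\tilde h_{M+1}$. For each open box $Q\times J$ with rational corners in the domain of $G$, put
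$$\mathcal Z=\{(\tau,\vartheta,\tilde\vartheta):\vartheta\in\Theta_L,\ (\tau,\tilde\vartheta)\in Q,\ z_L(\vartheta,y)=G(\tau,\tilde\vartheta,y)\text{ for all }y\in J\}.$$
These are countably many nonrandom sets. Each is the zero set of an analytic function, namely the integral of $(z_L-G)^2$ over a compact subinterval of $J$.

Split $\mathcal Z$ into countably many submanifolds on which the projections to $\tau$ and to $(\tau,\vartheta)$ have constant ranks $r_1$ and $r_2$. Call a submanifold \emph{full} if $r_2-r_1=2L$, and \emph{thin} otherwise. In a full submanifold, the set with $\tau$ fixed is mapped submersively to $\Theta_L$. Through each of its points there is thus a smooth local section $\vartheta\mapsto(\tau,\vartheta,\psi(\vartheta))\in\mathcal Z$.

Let $E$ be the projection of the union of the thin submanifolds to the $(\tau,\vartheta)$-space. By the rank theorem, $E$ is covered by countably many submanifolds whose tangent spaces do not contain $\{0\}\times\R^{2L}$. By the implicit function theorem, it is covered by countably many graphs on which one coordinate of $\vartheta$ is a smooth function of $\tau$ and the other coordinates. Consider the tuples $(\vartheta^0,\dots,\vartheta^N)$ for which some common $\tau$ satisfies $(\tau,\vartheta^i)\in E$ for all $i$. They lie in countably many smooth images of open sets of dimension
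$$N+(N+1)(2L-1)<2L(N+1),$$
so they form a Lebesgue null set.

Call a point of $\mathcal X$ rational if its coordinates are rational. By \ref{B2}, the following statements hold with probability one.
\begin{enumerate}[label=(\roman*)]
\item $\theta(\bx)\in\Theta^\circ$ at all rational points.
\item Each $(g_k,\sigma_k)$ takes different values at different rational points.
\item For every $\mathcal Z$ and every $\tau$, only finitely many rational points satisfy $(\tau,\theta(\bx))\in E$.
\end{enumerate}
Fix such a realization of $\theta$ and any competitor.

\medskip\noindent\emph{Step 2: The competing links.} Apply Section \ref{split} to a segment which is parallel to a coordinate axis and passes through a rational point. Suppose $\lambda_k=\lambda_l$ on the rectangle for some $k<l$. Then $\xi_{k+1}+\dots+\xi_l=0$. By (i), $\xi_l=0$ near a rational point of the segment, which contradicts (ii). So the true slopes are pairwise different.

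Apply Lemma \ref{cycle} to the cycle of each piece of the reduced competitor. At a vertex inside a piece, the competing link belongs to $\mathcal S$. At a true vertex $\lambda_k$, each competing function is related to $z_k$ or to $w_{k+1}=h_{k+1}(z_k)$ by an element of $\mathcal S$ or its inverse. Moreover, the competitor starts from $z_0$ and, by (\ref{same}), ends in $z_L$. Hence the germs of all its links at the points corresponding to $(x_0,y_0)$ belong to $\mathcal S^*$.

\medskip\noindent\emph{Step 3: Conclusion.} By Step 2, there are a set $\mathcal Z$ and a value $\tau$ such that the reduced competitor coincides near $(x_0,y_0)$ with the chain defining $G(\tau,\cdot,\cdot)$. By analyticity in $y$, one has $(\tau,\theta(x),\tilde\theta(x))\in\mathcal Z$ for all $x$ near $x_0$. By (iii), there are rational points $x^*$ arbitrarily close to $x_0$ for which this triple lies in a full submanifold. The local section through it provides the map $\psi$ required in Lemma \ref{local}, and (i) gives $\theta(x^*)\in\Theta^\circ$.

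The reduced competitor therefore has $L$ layers, and (\ref{equiv}) holds on an open part of the rectangle. The rectangle was arbitrary, and for each coordinate axis the segments considered are dense in $\mathcal X$. So every partial derivative occurring in the patching argument vanishes on a dense set. Thus (\ref{equiv}) holds on $\mathcal X\times\R$.\hfill$\square$

\medskip
It remains to prove the last assertion of Theorem \ref{main}. Under (\ref{constraints}), all $w_k$ and $z_k$ take the values $0$ and $1$ at $(\bx_0,0)$ and $(\bx_0,1)$, in both models. Every affine map in (\ref{equiv}) is then the identity. Hence the $h_k,g_k,\sigma_k$ agree, and (\ref{same}) gives $F_{\tilde\varepsilon}=F_\varepsilon$.

\section{Proof of Proposition \ref{dense}}\label{proofdense}

Choose $n$ with $2/(n+1)<\delta$. Let $q_j(\bx)$ be the $j/(n+1)$-quantile of $F(\cdot|\bx)$, which is continuous in $\bx$. By monotonicity, it suffices to find a model whose conditional distribution function $F^*$ satisfies
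\begin{equation}\label{approx}
\max_{j\le n}\ \max_{\bx\in K}\Big|F^*(q_j(\bx)|\bx)-\frac j{n+1}\Big|<\frac1{n+1}.
\end{equation}
Let $\eta_1=1$. For $j\ge2$, let $\eta_j$ be smooth and bounded, zero on $(-\infty,j-1]$ and positive elsewhere. For $j\ge2$, the flow $\Phi_j^t$ of $\eta_j$ fixes $1,\dots,j-1$ and is transitive on $(j-1,\infty)$. Recursively one finds continuous functions $t_j$ such that $\Phi_j^{t_j(\bx)}\circ\dots\circ\Phi_1^{t_1(\bx)}$ maps $q_1(\bx),\dots,q_j(\bx)$ to $1,\dots,j$. Let $F_0$ be a distribution function with smooth positive density and $F_0(j)=j/(n+1)$ for $j\le n$.

Replace $\eta_j$ by $\eta_j+\epsilon$, and $t_j$ by a nonconstant polynomial close to it on $K$. For small $\epsilon>0$, the images of the quantiles change uniformly little. The new flow is $H_j^{-1}(H_j(\cdot)+t)$, where $H_j(s)=\int_0^sdu/(\eta_j(u)+\epsilon)$ is a link. Thus (\ref{approx}) holds for the model with
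$$h_1=H_1,\quad h_j=H_j\circ H_{j-1}^{-1}\ (j\ge2),\quad g_j=-t_j,\quad\sigma_j=1,\quad F_\varepsilon=F_0\circ H_n^{-1}.$$
Finally, let $\nu$ be a nowhere analytic link. On each interval with rational endpoints, $h_j+c\nu$ is analytic for at most one $c$. So there are arbitrarily small $c>0$ for which all links $h_j+c\nu$ are nowhere analytic. Using them in place of the $h_j$ preserves (\ref{approx}) and ensures \ref{B3}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem[Bierstone and Milman(1988)]{BM} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES}, 67:5--42, 1988.
\bibitem[Box and Cox(1964)]{BC} G. E. P. Box and D. R. Cox. An analysis of transformations. \emph{Journal of the Royal Statistical Society B}, 26:211--252, 1964.
\bibitem[Chen and Jewell(2001)]{CJ} Y. Q. Chen and N. P. Jewell. On a general class of semiparametric hazards regression models. \emph{Biometrika}, 88:687--702, 2001.
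\bibitem[Chiappori et~al.(2015)]{CKC} P.-A. Chiappori, I. Komunjer and D. Kristensen. Nonparametric identification and estimation of transformation models. \emph{Journal of Econometrics}, 188:22--39, 2015.
\bibitem[Efron(1982)]{Efr} B. Efron. Transformation theory: How normal is a family of distributions? \emph{Annals of Statistics}, 10:323--339, 1982.
\bibitem[Ekeland et~al.(2004)]{EHN} I. Ekeland, J. J. Heckman and L. Nesheim. Identification and estimation of hedonic models. \emph{Journal of Political Economy}, 112:S60--S109, 2004.
\bibitem[Fefferman(1994)]{Fef} C. Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10:507--555, 1994.
\bibitem[Horowitz(1996)]{Hor} J. L. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica}, 64:103--137, 1996.
\bibitem[Horowitz and Mammen(2007)]{HM} J. L. Horowitz and E. Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Annals of Statistics}, 35:2589--2619, 2007.
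\bibitem[Hoyer et~al.(2009)]{Hoy} P. O. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Sch\"olkopf. Nonlinear causal discovery with additive noise models. \emph{Advances in Neural Information Processing Systems}, 21:689--696, 2009.
\bibitem[Johnson(1949)]{Joh} N. L. Johnson. Systems of frequency curves generated by methods of translation. \emph{Biometrika}, 36:149--176, 1949.
\bibitem[Jones and Pewsey(2009)]{JP} M. C. Jones and A. Pewsey. Sinh-arcsinh distributions. \emph{Biometrika}, 96:761--780, 2009.
\bibitem[Kloodt(2020a)]{Kloa} N. Kloodt. Identification in a fully nonparametric transformation model with heteroscedasticity. arXiv:2003.05683, 2020a.
\bibitem[Kloodt(2020b)]{Klob} N. Kloodt. Estimation of the transformation function in fully nonparametric transformation models with heteroscedasticity. arXiv:2004.01923, 2020b.
\bibitem[Levine(1968)]{Lev} M. V. Levine. Transformations which render curves parallel. \emph{ETS Research Bulletin} RB-68-15, 1968.
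\bibitem[Pereira and Pirio(2015)]{PP} J. V. Pereira and L. Pirio. \emph{An Invitation to Web Geometry}. Springer, 2015.
\bibitem[Ritt(1922)]{Rit} J. F. Ritt. Prime and composite polynomials. \emph{Transactions of the American Mathematical Society}, 23:51--66, 1922.
\bibitem[Sick et~al.(2020)]{SHD} B. Sick, T. Hothorn and O. D\"urr. Deep transformation models: Tackling complex regression problems with neural network based transformation models. arXiv:2004.00464, 2020.
\bibitem[Vla\v{c}i\'c and B\"olcskei(2021)]{VB} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. \emph{Advances in Mathematics}, 376:107485, 2021.
\end{thebibliography}

\end{document}
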